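# Learning Mixtures of Generative Models from Imperfect Clusters at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of generative models can be trained by clustering the data and fitting one generator per cluster. Faul et al. (2026) bound the Maximum Mean Discrepancy (MMD) error of this strategy by $4\epsilon+\chi+\mathcal O(n^{-1/2})$, where $\epsilon$ is the misclassification rate and $\chi$ the training error. We show that the clustering term can be removed, and we determine the cost of removing it. Feeding the residual of the mixture back to the generators for $T$ rounds replaces $4\epsilon$ by $2\epsilon/\sqrt T$, with no separation assumption. For a fixed number of components, we then find the minimax rate over all procedures that train each black-box family $T$ times and keep $S$ of its fits:

$$\frac1{\sqrt n}+\chi+\frac{\epsilon}{\sqrt S}\min\left\{1,\sqrt{\frac{\log(e/\epsilon)}{\log(T+1)}}\right\}.$$

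Procedures that only recluster or reweight the observations lose exactly the factor $S^{-1/2}$, and so need exponentially many training runs.

## 1 Introduction

Complex datasets often contain regions that are best described by different generative models. Joint training of such models is difficult, because each has its own training routine and few have tractable likelihoods. It is therefore natural to split the data into clusters and train the generators separately.

Faul et al. (2026, Corollary 3.5) analyse this strategy for $n$ observations from a mixture with weights $\lambda_1,\dots,\lambda_J$. They assume that the generator families are well specified and that the estimated clusters have the true sizes $n_i$. They show that, for suitable mixing weights, the expected MMD error is at most

$$4\epsilon+\chi+\frac2{\sqrt n}+4\sum_{i=1}^J\lambda_i\,\mathbb E\big(n_i^{-1/2}\big).\tag{1}$$

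At confidence $1-\gamma$, their bound is (1) divided by $\gamma$.

This gives the rate $n^{-1/2}$ only if $\epsilon=\mathcal O(n^{-1/2})$. When components overlap, even the Bayes classifier mislabels a constant fraction of the data, and (1) does not imply consistency. Faul et al. respond with an iterative algorithm, BIRD, which their theory does not cover. We ask how much repeated training can gain in general. Table 1 summarizes the answer.

| Result | Fits per family | Generators kept | Clustering term |
|---|---|---|---|
| Faul et al. (2026) | $1$ | $J$ | $4\epsilon$ |
| Theorem 4.1 | $T$ | $JT$ | $2\epsilon/\sqrt T$ |
| Theorem 3.6, reweighted data only | $T$ | $JS$ | $\Theta(\epsilon\psi)$ |
| Theorem 3.6, signed targets allowed | $T$ | $JS$ | $\Theta(\epsilon\psi/\sqrt S)$ |

Table 1: Effect of misclassification on the MMD error. The logarithmic factor $\psi\le1$ is defined in (3).

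We make three contributions:

1. We give a simple iterative algorithm whose guarantee improves on (1) after one round and has sub-Gaussian tails. When $\chi=\mathcal O(n^{-1/2})$, it reaches the rate $n^{-1/2}$ for every $\epsilon$. The guarantee extends to misspecified families and incorrect cluster sizes.
2. We add an elimination step over candidate clusterings, which gains the factor $\psi$.
3. We prove lower bounds that match in $n,\chi,\epsilon,T$ and $S$, logarithms included, for all adaptive and randomized black-box procedures.

## 2 Related work

Minimum MMD estimation is studied by Briol et al. (2019) and Chérief-Abdellatif & Alquier (2022). The robustness result of the latter underlies (1). Their Theorem 3.1 gives the error $2/\sqrt n$ if one can minimize jointly over all components of the mixture. We only use routines that train one component at a time. Our lower bound shows that these cannot match the joint minimizer with $J$ generators and polynomially many calls. Ashtiani et al. (2018) reduce mixture learning in total variation to single-component learning by enumerating all partitions of the sample.

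The methods of Banijamali et al. (2017), Tolstikhin et al. (2017a) and Faul et al. (2026) train generators with nonnegative weights on the observations. Our update instead follows the idea of accumulating residuals, used in herding (Welling, 2009; Bach et al., 2012) and in error feedback (Seide et al., 2014). MMD objectives with a negative term for the current ensemble also appear in recent work on boosting (arXiv:2612.17060).

The closest work in optimization concerns nearest-point oracles. Garber & Wolf (2021) obtain Frank–Wolfe rates governed by the diameter of a set of extreme points whose convex hull contains the solution. For a mixture, this diameter can be of order one even when the clustering is perfect. Garber (2026) shows, for convex problems with quadratic growth, that projections onto a nonconvex set containing the solution give unaccelerated proximal rates and do not permit acceleration. Our Lemma A.1 likewise compares each fit only with a reference solution. Neither paper treats clustering error, or the restriction to nonnegative targets.

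The use of a net to improve $S^{-1/2}$ approximation rates goes back to Makovoz (1996). Our lower bound uses the standard sparsity obstruction on the simplex (Jaggi, 2013) as one ingredient. The necessity of a term $n^{-1/2}$ is known (Tolstikhin et al., 2017b).

## 3 Learning mixtures from imperfect clusters

Let $(x_l,z_l)_{l\le n}$ be i.i.d., with $\mathbb P(z_l=i)=\lambda_i\ge0$ and $x_l\sim P_i$ given $z_l=i$. The labels $z_l$ are hidden, and the goal is to estimate $P_{\rm mix}=\sum_{i=1}^J\lambda_iP_i$. Component $i$ is modelled by a family $\mathcal G_i$ of distributions, called generators.

Let $k$ be a kernel bounded by 1, with separable reproducing kernel Hilbert space $\mathcal H_k$. For a finite signed measure $\nu$, write $\|\nu\|=\|\int k(x,\cdot)\,d\nu(x)\|_{\mathcal H_k}$, so that $\mathrm{MMD}_k(P,Q)=\|P-Q\|$. All maps are assumed measurable, and $\Delta_J$ denotes the probability simplex.

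### 3.1 Setting and assumptions

**Clusters and empirical measures.** Let $\hat P$ be the empirical measure of the sample, and $\hat P_C$ that of $(x_l)_{l\in C}$, with $\hat P_\emptyset=\hat P$. The true clusters are $C_i^*=\{l:z_l=i\}$, with sizes $n_i$ and proportions $\pi_i=n_i/n$.

We are given a partition $\tilde c=(\tilde C_1,\dots,\tilde C_J)$ of $[n]$, which may depend arbitrarily on the observations and the labels. Set $\hat P_i=\hat P_{C_i^*}$ and $\tilde P_i=\hat P_{\tilde C_i}$. Define

$$\mathrm{msr}(C,C')=1-\frac{|C\cap C'|}{\max(|C|,|C'|)},\qquad \mathrm{msr}(\emptyset,\emptyset)=0 .$$

For sets of equal size, this is the rate $|C\triangle C'|/(2|C|)$ used by Faul et al. For nonempty sets, it is the total variation distance between the uniform laws on $C$ and $C'$. In all cases,

$$\|\hat P_C-\hat P_{C'}\|\le2\,\mathrm{msr}(C,C').\tag{2}$$

Fix $\epsilon\in(0,1]$ and $\chi\in[0,1]$.

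**Assumption 3.1** *$|\tilde C_i|=n_i$ for all $i$.*

**Assumption 3.2** *$P_i\in\mathcal G_i$ for all $i$.*

**Assumption 3.3** *Almost surely, $\mathrm{msr}(C_i^*,\tilde C_i)\le\epsilon$ for all $i$.*

**Assumption 3.4** *For each target $\nu$ submitted to it, a routine $\mathrm{Fit}_i$ returns $G\in\mathcal G_i$ with $\|G-\nu\|\le\inf_{G'\in\mathcal G_i}\|G'-\nu\|+\chi$.*

A target is a finite signed measure of total mass one. If the only target given to $\mathrm{Fit}_i$ is $\tilde P_i$, these are the assumptions behind (1). Signed targets ask more of the routine. Theorem 3.6 measures what they gain, and Remark 4.2 explains how they are handled with samples.

### 3.2 The optimal rate

For $1\le S\le T$, a *$(T,S)$-procedure* knows $k,\epsilon,\chi$ and observes the data and $\tilde c$. It accesses the families only through at most $T$ calls to each $\mathrm{Fit}_i$, and it sees the returned distributions in full. It may be adaptive and randomized, with unlimited computation. It outputs a mixture $Q$ of returned generators, using at most $S$ from each family. We call it a *reweighting procedure* if every target is a probability measure supported on the observations.

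An *instance* is a choice of mixture, families, routines and clustering mechanism satisfying Assumptions 3.1–3.4. Let $\mathcal E(T,S)$ be the infimum of all $r$ such that some $(T,S)$-procedure has $\mathbb P(\|Q-P_{\rm mix}\|>r)\le1/5$ on every instance. Define $\mathcal E_+(T,S)$ in the same way for reweighting procedures. The lower bounds need one condition on the kernel.

**Assumption 3.5** *For every $N$, there are $N$ points whose Gram matrix has all eigenvalues at least $1/2$.*

Gaussian and Laplace kernels on $\mathbb R^d$ satisfy this condition, as one sees by taking points far apart. Let

$$\psi=\min\left\{1,\sqrt{\frac{\log(e/\epsilon)}{\log(T+1)}}\right\}.\tag{3}$$

**Theorem 3.6** *Let $J\ge2$ and let $k$ satisfy Assumption 3.5. For all $n,\epsilon,\chi$ and $1\le S\le T$,*

$$\mathcal E(T,S)\asymp\frac1{\sqrt n}+\chi+\frac{\epsilon\psi}{\sqrt S},\qquad\qquad \mathcal E_+(T,S)\asymp\frac1{\sqrt n}+\chi+\epsilon\psi,$$

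*where the implied constants depend only on $J$.*

The upper bounds follow from Theorem 4.3 below. The lower bounds are proved in Appendix C.

To interpret the theorem, take an accuracy $r$ with $C(n^{-1/2}+\chi)\le r\le\epsilon/C$, for a large constant $C=C(J)$, and put $\kappa=\epsilon^2/r^2$. Solving for $T$, the optimal number of fits per family is

$$\Theta\left(\kappa\min\left\{1,\frac{\log(e/\epsilon)}{\log\kappa}\right\}\right).$$

It becomes $\exp\{\Theta(\kappa\log(e/\epsilon))\}$ if we allow only reweighting, or if we keep only one generator per family.

## 4 Residual refinement algorithm

We first describe a refinement scheme that needs no knowledge of $\epsilon$ or $\chi$. We then add the step that makes it optimal.

### 4.1 Refining the generators

Algorithm 1 keeps the clusters fixed. It shifts the target of each generator by the accumulated error of the whole mixture.

> **Algorithm 1** Residual refinement
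>
> **Input:** Observations; partition $\tilde c$; number of rounds $T$; step size $\eta$.
>
> Initialize $R_0=0$. For $t=1,\dots,T$:
> 1. $G_{t,i}\leftarrow\mathrm{Fit}_i(\tilde P_i+\eta R_{t-1})$ for $i\in[J]$.
> 2. Choose $w_t\in\operatorname{argmin}_{w\in\Delta_J}\|R_{t-1}+\hat P-\sum_iw_iG_{t,i}\|$.
> 3. $R_t\leftarrow R_{t-1}+\hat P-\sum_iw_{t,i}G_{t,i}$.
>
> **Output:** $Q_T=\frac1T\sum_{t,i}w_{t,i}G_{t,i}$.

Write $a_i=\inf_{G\in\mathcal G_i}\|G-P_i\|$, which is zero under Assumption 3.2. For $\gamma\in(0,1)$, let $L_\gamma=1+\sqrt{2\log(3/\gamma)}$.

**Theorem 4.1** *Suppose that Assumptions 3.3 and 3.4 hold. Take $\eta=1$ if Assumption 3.1 holds, and $\eta=1/2$ otherwise. Then for every $T\ge1$,*

$$\mathbb E\|Q_T-P_{\rm mix}\|\le\sum_i\lambda_ia_i+\chi+\frac{2\epsilon}{\eta\sqrt T}+\frac1{\sqrt n}\left(1+\min\left\{\sum_i\sqrt{\lambda_i},\ 1+\frac1\eta\sqrt{\frac JT}\right\}\right).$$

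*Moreover, with probability at least $1-\gamma$, simultaneously for all $T$,*

$$\|Q_T-P_{\rm mix}\|\le\sum_i\pi_ia_i+\chi+\frac{2\epsilon}{\eta\sqrt T}+\frac{L_\gamma}{\sqrt n}\left(2+\frac1\eta\sqrt{\frac JT}\right).$$

Appendix A contains the proof.

For $T=1$, the algorithm uses the same fitted generators as (1). Under the same assumptions, it gives $2\epsilon+\chi+(1+\sum_i\sqrt{\lambda_i})/\sqrt n$. By Jensen's inequality, (1) is at least $4\epsilon+\chi+(2+4\sum_i\sqrt{\lambda_i})/\sqrt n$. For $T\ge\max(J,4n\epsilon^2)$, under Assumptions 3.1–3.4, the expected error is at most $\chi+4/\sqrt n$, whatever the values of $\epsilon$ and $J$.

**Remark 4.2** *Samples from the generators suffice.* With $f_R=\int k(x,\cdot)\,dR(x)$, the objective in step 1 is

$$\|G-\tilde P_i-\eta R\|^2=\mathrm{MMD}_k^2(G,\tilde P_i)-2\eta\,\mathbb E_{Y\sim G}f_R(Y)+\text{const}.$$

This is the usual MMD loss with one extra expectation. Under Assumption 3.1, one may also fix $w_t=\pi$ and replace each $G_{t,i}$ in step 3 by the empirical measure of $M$ fresh samples. The bound in expectation then increases by at most $2/\sqrt{MT}$ (Appendix A).

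### 4.2 Eliminating candidate clusterings

Under Assumption 3.1, the sizes $n_i$ are known. Let $\mathcal C$ be the set of partitions $c$ with $|C_i|=n_i$ and $\mathrm{msr}(C_i,\tilde C_i)\le\epsilon$ for all $i$. It contains the true partition $c^*$. Define

$$d(c,c')^2=\sum_i\pi_i\|\hat P_{C_i}-\hat P_{C_i'}\|^2,\qquad \delta=\epsilon\min\left\{2,\ C_0\sqrt{\frac{J\log(eJ/\epsilon)}{\log(T+1)}}\right\}.$$

For a suitable universal constant $C_0$, Lemma B.1 provides a list of at most $\lfloor T/2\rfloor+1$ partitions in $\mathcal C$ that is a $\delta$-net of $\mathcal C$ for $d$.

Running Algorithm 1 separately from each candidate would exhaust the budget. Instead, all candidates share one residual, so that each wastes at most one round.

> **Algorithm 2** Residual refinement with elimination
>
> **Input:** Observations; the list above; $S$; $\gamma$; $\chi$.
>
> Initialize $\sigma=\delta+L_\gamma\sqrt{J/n}$, $h=\chi+L_\gamma/\sqrt n$, $R_0=0$ and $t=1$.
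>
> While $t\le\lceil S/2\rceil$ and the list is nonempty:
> 1. Perform round $t$ of Algorithm 1 with $\eta=1$, using the first listed partition in place of $\tilde c$.
> 2. If $\|R_t\|\le\sigma\sqrt t+th$, keep the round and increase $t$. Otherwise, undo the round and delete that partition.
>
> **Output:** The average $Q$ of the mixtures from the kept rounds, or any fitted generator if the list is empty.

**Theorem 4.3** *Under Assumptions 3.1–3.4, Algorithm 2 is a $(T,S)$-procedure, and for $S=1$ it is a reweighting procedure. With probability at least $1-\gamma$,*

$$\|Q-P_{\rm mix}\|\le\chi+\delta\sqrt{\frac2S}+\frac{L_\gamma}{\sqrt n}\left(2+\sqrt{\frac{2J}S}\right).$$

The proof is in Appendix B. Since $\log(eJ/\epsilon)\le\log(eJ)\log(e/\epsilon)$, we have $\delta\le C(J)\,\epsilon\psi$. Taking $\gamma=1/5$ gives the upper bound on $\mathcal E$ in Theorem 3.6. Taking also $S=1$ gives the upper bound on $\mathcal E_+$.

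## 5 Discussion

Misclassified observations are moved between clusters but remain in the sample. This is why their effect can be removed even when the labels cannot be recovered. In the worst case, removing it with polynomially many fits requires both negative weights in the training targets and additional generators in the output. An EM-type scheme with nonnegative memberships does not achieve this, even if each update minimizes the MMD exactly.

Our lower bounds concern black-box families, so they do not rule out good performance of BIRD on structured ones. As in (1), the upper bounds assume that a single generator can be trained to within $\chi$ of the optimum.

Apart from training, Algorithm 1 solves one $J$-dimensional convex quadratic program per round. Algorithm 2 is optimal in the number of fits, but we do not claim that its list can be built efficiently. The sharp dependence of Theorem 3.6 on $J$ remains open.

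## A Proof of Theorem 4.1

We begin with a deterministic bound for one round.

**Lemma A.1** *Let $A_i,V_i$ be probability measures, $R$ a finite signed measure of total mass zero, and $G_i=\mathrm{Fit}_i(A_i+\eta R)$. Suppose either that $\eta=1/2$, or that $\eta=1$ and $\sum_i\pi_iA_i=\hat P$. Let $b=\hat P-\sum_i\pi_iV_i$, and let*

$$\sigma\ge\frac1\eta\Big(\sum_i\pi_i\|A_i-V_i\|^2\Big)^{1/2},\qquad h\ge\|b\|+\chi+\sum_i\pi_i\inf_{G\in\mathcal G_i}\|G-V_i\|.$$

*Then $\|R+\hat P-\sum_i\pi_iG_i\|\le\sqrt{\|R\|^2+\sigma^2}+h$.*

*Proof.* Put $e_i=A_i-V_i$ and $\xi_i=\chi+\inf_{G\in\mathcal G_i}\|G-V_i\|$. Assumption 3.4 and the triangle inequality give

$$\|A_i+\eta R-G_i\|\le\|\eta R+e_i\|+\xi_i.\tag{4}$$

Suppose first that $\eta=1$. The vector to be bounded is $\sum_i\pi_i(A_i+R-G_i)$, and $\sum_i\pi_ie_i=b$. By Jensen's inequality,

$$\sum_i\pi_i\|R+e_i\|\le\big(\|R\|^2+2\langle R,b\rangle+\sigma^2\big)^{1/2}\le\sqrt{\|R\|^2+\sigma^2}+\|b\|.$$

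Together with (4), this proves the claim.

Now suppose that $\eta=1/2$. The vector is $b+\sum_i\pi_i(R+V_i-G_i)$. Write $R+V_i-G_i=(A_i+R/2-G_i)+(R/2-e_i)$. By (4) and the parallelogram law,

$$\|R+V_i-G_i\|\le\|R/2+e_i\|+\|R/2-e_i\|+\xi_i\le\sqrt{\|R\|^2+4\|e_i\|^2}+\xi_i .$$

Averaging over $i$ with weights $\pi_i$ and using concavity of the square root completes the proof. ∎

For $u,\sigma,h\ge0$, the triangle inequality in $\mathbb R^2$ shows that

$$u\le\sigma\sqrt{t-1}+(t-1)h\quad\Longrightarrow\quad\sqrt{u^2+\sigma^2}+h\le\sigma\sqrt t+th.\tag{5}$$

Next, define the sampling errors

$$s_0=\|\hat P-P_{\rm mix}\|,\qquad s_1=\Big\|\hat P-\sum_i\pi_iP_i\Big\|,$$

$$s_2=\Big(\sum_i\pi_i\|\hat P_i-P_i\|^2\Big)^{1/2},\qquad s_3=\sum_i\pi_i\|\hat P_i-P_i\|.$$

**Lemma A.2** *We have $\mathbb Es_0,\mathbb Es_1\le n^{-1/2}$, $\mathbb Es_2\le\sqrt{J/n}$ and $\mathbb Es_3\le\sum_i\sqrt{\lambda_i/n}$. With probability at least $1-\gamma$, both $s_0$ and $s_1$ are at most $L_\gamma/\sqrt n$, and $s_2\le L_\gamma\sqrt{J/n}$.*

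*Proof.* An average of $N$ independent centred feature vectors has mean squared norm at most $1/N$. Apply this to $s_0$ and, conditionally on the labels, to $s_1$ and to each nonempty cluster. Jensen's inequality gives the four expectations, using $\mathbb E\sqrt{n_i}\le\sqrt{n\lambda_i}$ for the last. The bounds for $s_1$ and $s_2$ also hold conditionally on the labels.

McDiarmid's (1989) inequality states that a function of independent variables with bounded differences $c_l$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_lc_l^2)$. For $s_0$, and for $s_1$ given the labels, we may take $c_l=2/n$. For $s_2$ given the labels, we may take $c_l=2/\sqrt{n\,n_{z_l}}$, so that $\sum_lc_l^2\le4J/n$. A union bound over the three events gives the result. ∎

We now prove the theorem. Apply Lemma A.1 with $A_i=\tilde P_i$. Under Assumption 3.1, $\sum_i\pi_i\tilde P_i=\hat P$, as required for $\eta=1$. Since $w_t$ does at least as well as $\pi$, induction with (5) gives $\|R_T\|\le\sigma\sqrt T+Th$. Since $\hat P-Q_T=R_T/T$,

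$$\|Q_T-P_{\rm mix}\|\le s_0+h+\sigma/\sqrt T.\tag{6}$$

By (2), Minkowski's inequality and the identity $\sum_i\pi_i\hat P_i=\hat P$, both of the following choices are admissible:

- $V_i=\hat P_i$, with $\sigma=2\epsilon/\eta$ and $h=\chi+\sum_i\pi_ia_i+s_3$;
- $V_i=P_i$, with $\sigma=(2\epsilon+s_2)/\eta$ and $h=\chi+\sum_i\pi_ia_i+s_1$.

Taking expectations in (6) for each choice gives the two terms of the minimum. The second choice, on the event of Lemma A.2, gives the bound in probability for all $T$. ∎

**Proof of the claim in Remark 4.2.** Condition on the data, the labels and $\tilde c$. Sampling adds to $R_t$ a term $Z_t$ which, given the past and the fits of round $t$, is centred and has mean squared norm at most $1/M$. Put $u_t^2=\mathbb E\|R_t\|^2$. Lemma A.1 and Minkowski's inequality give

$$u_t^2\le\Big(\sqrt{u_{t-1}^2+\sigma^2}+h\Big)^2+\frac1M\le\Big(\sqrt{u_{t-1}^2+\sigma^2+1/M}+h\Big)^2 .$$

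By (5), $u_T\le\sigma\sqrt T+\sqrt{T/M}+Th$. Moreover, $T(\hat P-Q_T)=R_T-\sum_tZ_t$ and $\mathbb E\|\sum_tZ_t\|^2\le T/M$. Hence (6) holds in conditional expectation with the extra term $2/\sqrt{MT}$. ∎

## B Proof of Theorem 4.3

We use Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1). If $W_1,\dots,W_N$ are centred and jointly Gaussian, with $\mathbb E(W_j-W_{j'})^2\ge\delta^2$ for $j\ne j'$, then $\mathbb E\max_jW_j\ge c_1\delta\sqrt{\log N}$ for a universal $c_1>0$.

**Lemma B.1** *For a large enough universal $C_0$, the set $\mathcal C$ contains a $\delta$-net with at most $\lfloor T/2\rfloor+1$ elements.*

*Proof.* If $\delta=2\epsilon$, take $\{\tilde c\}$ and use (2). Suppose now that $\delta<2\epsilon$. For each $i$ with $n_i>0$, let $(g_{i,l})_{l\le n}$ be a centred Gaussian vector with covariance $(k(x_l,x_{l'}))_{l,l'}$, independently over $i$. All sums over $i$ below run over these indices. Set

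$$W_c=\sum_i\frac{\sqrt{\pi_i}}{n_i}\Big(\sum_{l\in C_i}g_{i,l}-\sum_{l\in\tilde C_i}g_{i,l}\Big).$$

Then $\mathbb E(W_c-W_{c'})^2=d(c,c')^2$.

Let $\tau_i=\sqrt{2\log(1/(\epsilon\pi_i))}$. Since $|C_i\triangle\tilde C_i|\le2\epsilon n_i$, the $i$th bracket is at most $2\epsilon n_i\tau_i+\sum_{l\le n}(|g_{i,l}|-\tau_i)_+$ for every $c\in\mathcal C$. Also,

$$\mathbb E(|g_{i,l}|-\tau_i)_+\le\int_{\tau_i}^\infty e^{-s^2/2}\,ds\le2e^{-\tau_i^2/2}=2\epsilon\pi_i .$$

By Cauchy–Schwarz and $\sum_i\pi_i\log(1/\pi_i)\le\log J$, it follows that

$$\mathbb E\max_{c\in\mathcal C}W_c\le2\epsilon\sum_i\sqrt{\pi_i}\,(\tau_i+1)\le4\epsilon\sqrt{J\log(eJ/\epsilon)} .$$

Take a maximal subset of $\mathcal C$ with pairwise distances greater than $\delta$. It is a $\delta$-net. If it had at least $\lfloor T/2\rfloor+2\ge\sqrt{T+1}$ elements, Sudakov's inequality would give $c_1C_0/\sqrt2\le4$. This fails for $C_0=6/c_1$. ∎

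Let $S'=\lceil S/2\rceil$, and let $N$ be the length of the list. Algorithm 2 stops after $S'$ kept rounds or $N$ deletions. It therefore performs at most $S'+N-1\le T$ rounds. When $S=1$, every attempted round starts from $R_0=0$, so all targets are empirical measures of subsets of the data.

Work on the event of Lemma A.2, and let $c$ be a listed partition with $d(c,c^*)\le\delta$. Then $\sum_i\pi_i\hat P_{C_i}=\hat P$, and

$$\Big(\sum_i\pi_i\|\hat P_{C_i}-P_i\|^2\Big)^{1/2}\le\delta+s_2\le\sigma,\qquad s_1+\chi\le h .$$

At the start of any attempt at round $t$, we have $\|R_{t-1}\|\le\sigma\sqrt{t-1}+(t-1)h$, whichever partitions were used earlier. Lemma A.1 with $V_i=P_i$, followed by (5), shows that every attempt using $c$ passes the test.

Thus $c$ is never deleted, and $S'$ rounds are kept. Consequently,

$$\|Q-P_{\rm mix}\|\le s_0+\frac{\|R_{S'}\|}{S'}\le\frac{L_\gamma}{\sqrt n}+h+\sigma\sqrt{\frac2S},$$

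which is the stated bound. ∎

## C Proof of the lower bounds in Theorem 3.6

For each of the three terms and each procedure, we give an instance on which the error is at least a constant multiple of that term with probability at least $1/4$. This suffices, because the largest term is at least a third of their sum.

All components and generators below are supported on a finite set $\Omega$ given by Assumption 3.5. Signed measures on $\Omega$ satisfy

$$\|\nu\|^2\ge\frac12\sum_{\omega\in\Omega}\nu(\{\omega\})^2.\tag{7}$$

### C.1 The sampling and training terms

Let $\Omega=\{o,o'\}$, so that $1\le\|\delta_o-\delta_{o'}\|\le2$, and use the true clustering.

For the sampling term, take $P_2=\delta_{o'}$, $P_i=\delta_o$ for $i\neq2$, and $\mathcal G_i=\{P_i\}$. Let $\lambda_1=1-\lambda_2$ be either $1/2$ or $1/2+t$, where $t=1/(4\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $4nt^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. The two mixtures are at MMD at least $t$ from each other. Under one of them, the error is therefore at least $t/2$ with probability at least $1/4$.

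For the training term, take all $P_i=\delta_o$ and $\mathcal G_i=\{\delta_o,G\}$, where $G=(1-\chi/2)\delta_o+(\chi/2)\delta_{o'}$. Since $\|G-\delta_o\|\le\chi$, the routines may always return $G$. The error is then at least $\chi/2$.

It remains to treat the clustering term. We may assume $\epsilon n\ge n_0$ for a universal constant $n_0$. Otherwise $\epsilon\le n_0/\sqrt n$, and the sampling term already gives the bound.

### C.2 Many decompositions of one mixture

Set

$$\beta=\frac\epsilon8,\quad p=1+\Big\lceil\frac{800}\beta\Big\rceil,\quad\alpha=\frac{1-\beta}{p-1},\quad m=\Big\lceil\frac{4\log(20T)}{\log p}\Big\rceil,\quad\rho=\frac\alpha{8\sqrt m}.$$

Then $\beta/1000\le\alpha\le\beta/800$ and $p\ge\max(16,e/\epsilon)$. Since $\log(20T)\le5\log(T+1)$, we have $m\le21/\psi^2$. Hence

$$\rho\ge c_2\,\epsilon\psi\tag{8}$$

for a universal $c_2>0$.

Let $\Omega$ be the disjoint union of $\{o,o'\}$, a set $E$ of size $2JS$, and a set $H$ identified with $[m]\times[p]$. For $u\in[p]^m$, put $H_u=\{(j,u_j):j\in[m]\}$. Writing $U_F$ for the uniform law on $F$, define

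$$P_1^u=\beta U_E+\alpha U_{H_u}+(1-\beta-\alpha)\delta_o,\qquad P_2^u=\beta U_E+(1-\beta)U_{H\setminus H_u}.$$

Take $\lambda_1=\lambda_2=1/2$ and $\lambda_i=0$ for $i>2$. Every point of $H$ has mass $\alpha/(2m)$ under $P_{\rm mix}$, so $P_{\rm mix}$ does not depend on $u$.

A Hamming ball of radius $m/2$ in $[p]^m$ has at most $2^mp^{m/2}$ elements. Greedy selection therefore gives a code $\mathcal U\subset[p]^m$ with pairwise Hamming distances at least $m/2$ and

$$|\mathcal U|\ge(\sqrt p/2)^m\ge p^{m/4}\ge20T.$$

By (7), distinct $u,u'\in\mathcal U$ satisfy

$$\|P_i^u-P_i^{u'}\|\ge\frac\alpha{\sqrt{2m}}>4\rho,\qquad i=1,2.\tag{9}$$

### C.3 A clustering that hides the decomposition

We need an accurate clustering that has the correct sizes and yet reveals little about $u$. Let $B_i$ count the observations in $E$ with label $i$, and let $B=B_1+B_2$. Let $D$ count the observations in $H_u$. Consider the event

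$$\mathcal A=\{D\le\beta n/4\le B_2,\quad B\le2\beta n,\quad\min(n_1,n_2)\ge n/4\}.$$

The variables $D,B_2,B,n_1$ are binomial with success probabilities $\alpha/2,\beta/2,\beta,1/2$. Chebyshev's inequality gives $\mathbb P(\mathcal A^c)\le C_1/(\epsilon n)$ for a universal $C_1$.

On $\mathcal A$, let $\tilde C_1$ consist of all observations at $o$ and a uniformly random subset of $B_1+D$ of the observations in $E$. Let $\tilde C_2$ be its complement. Off $\mathcal A$, use the true clustering.

The sizes are correct in both cases. On $\mathcal A$, the two clusters contain the same number of mislabelled points, and this number is at most $B\le\epsilon n/4$. Assumptions 3.1 and 3.3 therefore hold.

Let $\Lambda_u$ be the resulting law of $(x,\tilde c)$. Define a reference law $\Lambda_0$, which does not depend on $u$, as follows. Draw $x$ from $P_{\rm mix}^{\otimes n}$ and then $B'\sim\mathrm{Bin}(B,1/2)$. Build $\tilde c$ by the rule above, with subset size $\min(B'+D_0,B)$, where $D_0=\lfloor\alpha n/2\rfloor$.

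On $\mathcal A$, the actual clustering follows the same rule with subset size $\min(B_1+D,B)$. Given $x$, the counts $B$ and $D$ are fixed, and $B_1\sim\mathrm{Bin}(B,1/2)$. This law is unimodal with largest atom at most $B^{-1/2}$, so shifting it by an integer $s$ changes it by at most $|s|/\sqrt B$ in total variation. Since $\mathbb E|D-D_0|\le\sqrt{\alpha n/2}+1$,

$$\begin{aligned}\mathrm{TV}(\Lambda_u,\Lambda_0)&\le\mathbb P(\mathcal A^c)+\mathbb P(B<\beta n/4)+\frac{\sqrt{\alpha n/2}+1}{\sqrt{\beta n/4}}\\&\le\frac{2C_1}{\epsilon n}+\frac1{20}+\frac2{\sqrt{\beta n}}\ \le\ \frac1{10},\end{aligned}\tag{10}$$

provided $n_0$ is large enough.

### C.4 Families that hide the components

Below we choose a compact set $\mathcal D$ of distributions on $\Omega$, called decoys, which does not depend on $u$. Put $\mathcal G_i=\mathcal D\cup\{P_i^u\}$ for $i=1,2$. For $i>2$, put $\mathcal G_i=\mathcal D$ and let $P_i$ be any decoy.

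Fix a rule $\mathrm{Fit}^0$ that returns a nearest decoy. A call to family $i\in\{1,2\}$ *exposes* $u$ if $P_i^u$ is strictly closer to the target than every decoy. In instance $u$, the routine returns $P_i^u$ on such a call, and otherwise agrees with $\mathrm{Fit}^0$. These routines are exact minimizers, so Assumptions 3.2 and 3.4 hold.

Suppose that each call exposes at most one element of $\mathcal U$. Run the procedure with input law $\Lambda_0$ and with every call answered by $\mathrm{Fit}^0$. It exposes at most $2T$ codewords, so some $u\in\mathcal U$ is exposed with probability at most $1/10$. By (10), this probability is at most $1/5$ when the input law is $\Lambda_u$.

When $u$ is not exposed, this run coincides, call by call, with the run on instance $u$. Hence, on that instance,

$$\mathbb P(Q\text{ is a mixture of at most }JS\text{ decoys})\ge4/5.\tag{11}$$

For each class of procedures, it remains to choose $\mathcal D$, check the exposure property, and bound the error of a mixture of decoys.

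**Reweighting procedures.** Let $\mathcal D$ consist of all measures $(1-\rho)V+\rho\delta_{o'}$ with $V$ a probability measure on $\Omega$. Every target $\nu$ is a probability measure on $\Omega$, so it lies within $2\rho$ of $\mathcal D$. Exposure thus requires $\|\nu-P_i^u\|<2\rho$, which by (9) holds for at most one $u$.

A mixture of decoys gives mass at least $\rho$ to $o'$, while $P_{\rm mix}$ gives it none. By (7), its error is at least $\rho/\sqrt2$. With (8) and (11), this proves the lower bound for $\mathcal E_+$.

**General procedures.** Let $K$ be the convex hull of $\{P_i^u:i\in\{1,2\},\,u\in\mathcal U\}$, and set

$$\mathcal D=\{V+\rho(\delta_y-U_E):V\in K,\ y\in E\}.$$

Every $V\in K$ restricts to $\beta U_E$ on $E$, and $\rho\le\beta$. The decoys are therefore probability measures.

Given any signed target $\nu$, let $V$ be its Hilbert space projection onto $K$. Over $y\in E$, the vectors $\delta_y-U_E$ have mean zero and mean squared norm at most one. Thus

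$$\min_{G\in\mathcal D}\|\nu-G\|^2\le\frac1{|E|}\sum_{y\in E}\|\nu-V-\rho(\delta_y-U_E)\|^2\le\|\nu-V\|^2+\rho^2.$$

On the other hand, convexity of $K$ gives

$$\|\nu-P_i^u\|^2\ge\|\nu-V\|^2+\|V-P_i^u\|^2.$$

Exposure therefore requires $\|V-P_i^u\|<\rho$, which by (9) holds for at most one $u$.

Finally, let $Q$ be a mixture of at most $JS$ decoys. The restriction of $Q-P_{\rm mix}$ to $E$ is $\rho(w-U_E)$, where $w$ is a probability vector with at most $JS$ nonzero entries. By (7) and Cauchy–Schwarz,

$$\|Q-P_{\rm mix}\|^2\ge\frac{\rho^2}2\Big(\sum_{y\in E}w_y^2-\frac1{|E|}\Big)\ge\frac{\rho^2}2\Big(\frac1{JS}-\frac1{2JS}\Big)=\frac{\rho^2}{4JS}.$$

With (8) and (11), this proves the lower bound for $\mathcal E$ and completes the proof of Theorem 3.6. ∎
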